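# A Short Proof of the Lambda Learner Guarantee for Incremental Learning on Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that rank content for online users go stale as new data arrives, and full retraining is slow. The Lambda Learner of Ramanath et al. updates such a model from the newest mini-batch and a quadratic summary of the past. Its main theorem states that, in discounted cumulative loss, the updated model beats the stale one by a quadratic margin, up to a cubic error. In this paper, we prove that theorem in three displayed inequalities. We show that the current iterate is almost stationary for the cumulative loss, and then apply strong convexity. The proof uses no formula or eigenvalue bound for the accumulated Hessian. It also gives an explicit error term, of the best possible order, against every competing model.

## 1 Introduction

A recommender system sees new users and items every minute, but retraining it on its whole history can take hours. Lambda Learner [1] covers the time between retrainings with cheap updates. Each update minimizes the loss on the latest mini-batch plus a quadratic penalty centered at the previous model.

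Theorem 4.2 of [1] compares the result with the model obtained at the last retraining, and Theorem 4.1 is its one-step case. A proof has to address two difficulties:

- **Nested approximations**: Each penalty approximates an objective that already contains the previous penalty, so errors might compound.
- **Moving centers**: The penalties are centered at different points, and only the first of these is the stale model.

The proof in [1] derives a closed form for the accumulated Hessian and approximates each mini-batch loss to second order at two points. It then substitutes the optimality conditions, exchanges a double sum, telescopes the inner sum, and completes a square for each mini-batch.

In this paper, we estimate a single vector: the gradient of the cumulative loss at the current iterate. Each penalty enters this estimate twice, once when it is created and once when it is used, and the two contributions cancel. The stale model plays no part until the last line.

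### 1.1 Related Work

The update has been studied in several fields. In optimization, its least-squares form is the Kalman filter with a forgetting factor, which is exact for linear models. See Bertsekas [2].

In continual learning, Huszár [3] and Ritter et al. [4] derive the update as a recursive Laplace approximation, without error bounds. We take from them the step of expanding each incremental objective at its own minimizer. Yin et al. [5] analyze training on sums of Taylor polynomials of past losses, assuming Lipschitz Hessians.

In statistics, Luo and Song [6] derive the undiscounted update by linearizing the score, and prove asymptotic equivalence with the full-data maximum likelihood estimator. The view of the iterate as an approximate zero of the full gradient comes from their work. Luo et al. [7] introduce exponential weights for longitudinal data. Lee et al. [8, Appendix A.2] use a sum of one-step approximation errors to prove an online Bernstein–von Mises theorem.

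Thus neither the linearization nor the addition of one-step errors is new. Our contribution is to combine them into a short deterministic proof of the guarantee in [1], for which we know of no published proof besides the original.

### 1.2 Our Contributions

We make three contributions: 1) We prove both theorems of [1] by one argument, using only a linearization of the gradient and the definition of strong convexity. 2) We obtain an explicit bound against any competitor, including the fully retrained model. 3) We show by example that the order of our error term cannot be improved.

### 1.3 Terminology and Notation

We write $f_k:\mathbb R^d\to\mathbb R$ for the loss on mini-batch $k$. It is convex and twice continuously differentiable. We use $\|\cdot\|$ for the Euclidean and operator norms, and set $\|x\|_H^2=x^THx$. The stale model $\beta^{*(0)}$, incremental models $\beta^{*(k)}_{inc}$ and incremental objectives $F_k^{inc}$ of [1] are written $\beta_0$, $\beta_k$ and $G_k$.

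## 2 Background

### 2.1 Incremental Updates on Data Streams

For a forgetting factor $0<\delta<1$, the cumulative loss is

$$F_t=\sum_{k=0}^t\delta^{t-k}f_k .$$

Starting from $G_0=f_0$, the learner computes

$$\beta_k\in\operatorname*{argmin}_\beta G_k(\beta),\qquad H_k=\nabla^2G_k(\beta_k),\qquad G_{k+1}(\beta)=f_{k+1}(\beta)+\tfrac\delta2\|\beta-\beta_k\|^2_{H_k}.\tag{1}$$

As in [1], the minimizers are taken to exist. The first display of [1, Section 4.2] omits the factor $\delta$ in the penalty. This is a misprint: the factor appears in the algorithm and in both proofs there, and the theorem fails without it (Appendix B.1).

### 2.2 Smoothness and Curvature

The statements in [1] leave two conditions implicit. They give meaning to the cubic remainder and to the constant $\lambda$.

**Smoothness.** The proofs in [1] use Taylor expansions with cubic remainders. We use the standard condition for this: each $\nabla^2f_k$ is $L$-Lipschitz on the convex hull of $\beta_0,\dots,\beta_t$. Such an $L$ exists for every $C^3$ loss, including the logistic loss. The note in Appendix A covers the case where only the remainder estimates themselves are assumed.

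If a function $g$ has an $L$-Lipschitz Hessian on the segment from $a$ to $b$, then

$$\|\nabla g(b)-\nabla g(a)-\nabla^2g(a)(b-a)\|\le\tfrac L2\|b-a\|^2.\tag{2}$$

Indeed, the vector on the left is $\int_0^1[\nabla^2g(a+s(b-a))-\nabla^2g(a)](b-a)\,ds$, and the integrand has norm at most $Ls\|b-a\|^2$.

**Curvature.** The proofs in [1] end by using $\sum_k\delta^{t-k}m_k\ge\lambda>0$, where $m_k$ is the strong convexity constant of $f_k$. We need only the weaker condition that $F_t$ is $\lambda$-strongly convex:

$$F_t(u)-F_t(\beta)\ge\nabla F_t(\beta)^T(u-\beta)+\tfrac\lambda2\|u-\beta\|^2\qquad\text{for all }u,\beta.\tag{3}$$

Every convex data loss satisfies (3) once the ridge term is counted as part of the loss. For instance, include $\frac\lambda2\|\beta\|^2$ in $f_0$ and $(1-\delta)\frac\lambda2\|\beta\|^2$ in each later $f_k$. Then every $F_t$ contains exactly $\frac\lambda2\|\beta\|^2$. Appendix B.2 explains why $\lambda$ must be tied to the loss.

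## 3 Theory

In this section, we state the guarantees in the setting of Section 2, first for one update and then for any number. The proofs are in Appendix A.

### 3.1 One incremental update ($t=1$)

**Theorem 3.1** ([1, Theorem 4.1], with an explicit constant). *Let $\gamma=\|\beta_1-\beta_0\|$. Then*

$$F_1(\beta_0)-F_1(\beta_1)\ge\tfrac\lambda2\gamma^2-\tfrac{\delta L}2\gamma^3 .$$

### 3.2 Any number of incremental updates ($t\ge1$)

Define the drift $\bar\gamma$ as in [1], and a constant $C$, by

$$\bar\gamma=\max_{0\le k\le t}\max\{\|\beta_k-\beta_t\|,\ \|\beta_k-\beta_0\|\},\qquad C=\frac L2\sum_{j=1}^t\delta^j\le\frac{L\delta}{2(1-\delta)}.$$

**Theorem 3.2.** *For every $t\ge1$ and every $u\in\mathbb R^d$,*

$$F_t(u)-F_t(\beta_t)\ge\tfrac\lambda2\|u-\beta_t\|^2-C\bar\gamma^2\|u-\beta_t\|.\tag{4}$$

*In particular, the conclusion of [1, Theorem 4.2] holds:*

$$F_t(\beta_0)-F_t(\beta_t)\ge\tfrac\lambda2\|\beta_0-\beta_t\|^2-C\bar\gamma^3.\tag{5}$$

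**Note**: By (4), the incremental model strictly beats the stale one whenever $\|\beta_0-\beta_t\|>2C\bar\gamma^2/\lambda$. Minimizing the right side of (4) over $\|u-\beta_t\|$ also bounds the cost of not retraining:

$$F_t(\beta_t)-\min F_t\le\frac{C^2\bar\gamma^4}{2\lambda}.\tag{6}$$

The orders of the errors in (4) and (6) are attained (Appendix B.3).

## 4 Conclusion

The Lambda Learner guarantee holds because the incremental model nearly solves the optimality condition of the full problem. Successive penalties cancel, leaving only a discounted sum of linearization errors. Strong convexity then turns this gradient bound into a comparison with any other model, whether stale or freshly retrained.

## A Loss Gaps for Incremental Updates

### A.1 Proof of Theorems 3.1 and 3.2

*Proof.* Fix $t$. Put $v_k=H_k(\beta_t-\beta_k)$ for $0\le k\le t$, and $v_{-1}=0$. Note that $v_t=0$ as well.

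By (1), we have $\nabla G_k(\beta_t)=\nabla f_k(\beta_t)+\delta v_{k-1}$ and $\nabla G_k(\beta_k)=0$. Since $G_k-f_k$ is quadratic, $\nabla^2G_k$ is $L$-Lipschitz. So (2), applied to $G_k$ with $a=\beta_k$ and $b=\beta_t$, reads

$$\|\nabla f_k(\beta_t)+\delta v_{k-1}-v_k\|\le\tfrac L2\|\beta_t-\beta_k\|^2 .$$

Add the vectors on the left with weights $\delta^{t-k}$. The $v$ terms telescope to $\delta^{t+1}v_{-1}-v_t=0$, so the triangle inequality gives

$$\|\nabla F_t(\beta_t)\|\le\tfrac L2\sum_{k=0}^{t-1}\delta^{t-k}\|\beta_t-\beta_k\|^2\le C\bar\gamma^2 .$$

By (3) at $\beta=\beta_t$ and the Cauchy–Schwarz inequality,

$$F_t(u)-F_t(\beta_t)\ge\tfrac\lambda2\|u-\beta_t\|^2-C\bar\gamma^2\|u-\beta_t\| ,$$

which is (4). Taking $u=\beta_0$ and using $\|\beta_0-\beta_t\|\le\bar\gamma$ gives (5). Theorem 3.1 is the case $t=1$, where $\bar\gamma=\gamma$ and $C=\delta L/2$. ∎

**Note**: The same cancellation works for function values, closer to the derivation in [3]. This variant is not needed above, but it uses only the literal estimates of [1]. These are that $\sum_k\delta^{t-k}m_k\ge\lambda$, and that the second-order Taylor polynomial of $f_k$ at $\beta_k$ has error $O(\bar\gamma^3)$ at $\beta_0$ and $\beta_t$.

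Put $w_k=\frac12\|\beta_0-\beta_k\|_{H_k}^2-\frac12\|\beta_t-\beta_k\|_{H_k}^2$ and $w_{-1}=0$. The function $G_k$ has the same Taylor remainder as $f_k$, and its gradient vanishes at $\beta_k$. Hence

$$f_k(\beta_0)-f_k(\beta_t)+\delta w_{k-1}-w_k=O(\bar\gamma^3).$$

Summing with weights $\delta^{t-k}$ gives $F_t(\beta_0)-F_t(\beta_t)=\frac12\|\beta_0-\beta_t\|^2_{H_t}+O(\bar\gamma^3)$. Finally, $H_0\succeq m_0I$ and $H_k\succeq m_kI+\delta H_{k-1}$ give $H_t\succeq\lambda I$.

## B Examples

These examples concern the form of the statement and play no part in the proof. In each, $d=1$ and $\epsilon\downarrow0$.

### B.1 Effect of the forgetting factor

Let $f_k=\frac12(\beta-a_k)^2$ with $(a_0,a_1,a_2)=(0,\epsilon,-\delta\epsilon)$. Then $\beta_0=0$ minimizes $F_2$.

If $\delta$ is omitted from the second update, then $\beta_2=(1-\delta)\epsilon/(2+\delta)$. If it is omitted from both updates, then $\beta_2=(1-\delta)\epsilon/3$. In either case $F_2(\beta_0)-F_2(\beta_2)$ is a negative multiple of $\epsilon^2$, while $\bar\gamma^3=O(\epsilon^3)$. So the factor $\delta$ in (1) is necessary.

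### B.2 Effect of the ridge term

For quadratic losses, $L=0$ and the proof above gives $F_t'(\beta_t)=0$. The gap is then exactly $\frac12F_t''\cdot(\beta_0-\beta_t)^2$. So $\lambda$ cannot in general exceed the curvature of $F_t$.

The pseudocode in [1, Algorithm 1] differs from the recursion that the theorems of [1] concern. It adds a full ridge term at every step and leaves that term out of $H_k$. The guarantee does not extend to this variant.

To see this, take $\lambda=1$, $\delta>\frac12$, and data losses $f_0=\frac12(\beta-2\epsilon)^2$ and $f_1=0$. The pseudocode gives $\beta_0=\epsilon$ and $\beta_1=\delta\epsilon/(1+\delta)$. The minimizers of $F_1$ and $F_1+\frac12\beta^2$ are $2\epsilon$ and $2\delta\epsilon/(1+\delta)$, and both are closer to $\beta_0$ than to $\beta_1$. The update therefore raises both losses by a positive multiple of $\epsilon^2$.

### B.3 Sharpness of the error term

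Let $a=e^\epsilon+\delta\epsilon$, and take

$$f_0=\tfrac12\beta^2,\qquad f_1=e^\beta-a\beta,\qquad f_2=\delta(a-1)\beta .$$

Then $F_2=\frac{\delta^2}2\beta^2+\delta(e^\beta-\beta)$ is minimized at $\beta_0=0$. Recursion (1) gives

$$\beta_1=\epsilon,\qquad H_1=e^\epsilon+\delta,\qquad \beta_2=\frac{\epsilon e^\epsilon-e^\epsilon+1}{e^\epsilon+\delta}\sim\frac{\epsilon^2}{2(1+\delta)} .$$

For small $\epsilon$ we have $\bar\gamma=\epsilon$, and the conditions of Section 2.2 hold with $L=e$ and $\lambda=\delta^2$. Since $F_2''(0)=\delta(1+\delta)$,

$$F_2(\beta_0)-F_2(\beta_2)\sim-\frac{\delta(1+\delta)}2\beta_2^2\sim-\frac\delta4\,\bar\gamma^2|\beta_0-\beta_2|\sim-\frac{\delta\,\bar\gamma^4}{8(1+\delta)} .$$

Thus the errors in (4) and (6) have the right order. The example also shows that the incremental model can be slightly worse than the stale one, so the remainder in [1, Theorem 4.2] cannot be dropped.
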